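# HEAVY SPECTRAL TAILS IN BANDITS: OPTIMAL REGRET IN NEARLY LINEAR TIME AND SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketch-based linear bandit algorithms pay for the total energy in the spectral tail of the covariance matrix. When this tail is heavy, their regret bounds are linear unless the sketch grows toward the full matrix. We show that this cost is avoidable. Suppose each round offers $K$ arms, fixed in advance but otherwise arbitrary. For every sketch size $l\ge0$, we give an algorithm that uses $\tilde O(d(l+1))$ space and has expected regret $\tilde O(\sqrt{KT\Psi_l})$, where

$$\Psi_l=1+\min_{k\ge0}\Big\{\min(k,l)+\sigma_{k+1}^2+\Big(\sum_{l<j\le k}\sigma_j^2\Big)^{1/2}\Big\}$$

and $\sigma_j^2$ are the covariance eigenvalues of the worst arm sequence. The tail beyond $k$ enters only through its largest eigenvalue, and no spectral information is needed in advance. When $T<d^2$, $K$ is bounded and the spectrum decays no faster than $1/j$, the choice $l=0$ attains the minimax regret up to logarithmic factors. It uses $\tilde O(d)$ space, $\tilde O(d)$ time per round, and no sketch. The main tool is a cascade of gradient descent learners, each trained on the predictions of the previous one.

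## 1 INTRODUCTION

In the Stochastic Linear Bandit model, a player picks an arm $x_t$ from a set $\mathcal X_t\subset\mathbb R^d$ in each round and observes a noisy reward with mean $x_t^\top\theta_\star$. Performance over $T$ rounds is measured by

$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}x^\top\theta_\star-x_t^\top\theta_\star\Big).$$

OFUL (Abbasi-Yadkori et al., 2011) achieves regret $\tilde O(d\sqrt T)$ by storing a $d\times d$ covariance matrix. Kuzborskij et al. (2019) and Chen et al. (2020) replace this matrix by a Frequent Directions (FD) sketch with $l$ rows. Their bounds depend on the spectral error

$$\Delta_T=\min_{k<l}\frac1{l-k}\sum_{j>k}\sigma_j^2 ,$$

and the better one contains the term $\sqrt{l\Delta_TT}$. This term is linear in $T$ whenever the tail holds energy $\Omega(T)$. Wen et al. (2024) drew attention to this pitfall and proposed Dyadic Block Sketching, which enlarges the sketch to keep the error small. On a heavy-tailed stream, their method falls back to the full matrix.

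Heavy tails thus appear to force a choice between regret and efficiency. We ask: *Can a learner attain the optimal regret on heavy-tailed streams while keeping nearly linear time and space?*

For a bounded number of arms chosen by an oblivious adversary, it can. Our contributions are as follows.

- We introduce Cascaded Filtering, a deterministic online regression method that stores $O(\log T)$ vectors. On rows in any fixed order, it suppresses the noise from the spectral tail without computing any principal direction.
- We give a bandit algorithm with regret $O(\log^2T\sqrt{KT\Psi_l})$ for every sketch size $l$ (Theorem 5). For bounded $K$ and $T<d^2$, it is nearly minimax optimal whenever the spectrum after the first $l$ eigenvalues decays no faster than $1/j$.
- For adaptively chosen arm sets, we prove the weaker bound $\tilde O(\sqrt{KT(l+\sigma_{l+1}^2)})$, which also contains no tail sum (Theorem 6).

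**Related Work.** For finitely many arms, inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020) gives regret $O(\sqrt K\,T^{3/4})$ in linear space. Full-matrix methods obtain bounds through the effective dimension or information gain (Valko et al., 2013), which also sums over the tail. Yang et al. (2026) avoid FD's shrinkage with an exact low-dimensional basis. Komiyama & Imaizumi (2023) study high-dimensional spectra for independent contexts.

In batch regression, discarding small principal components can greatly outperform ridge regression (Dhillon et al., 2013). Repeated ridge fits sharpen the spectral filter (Frostig et al., 2016; Mobahi et al., 2020). Our cascade is an online counterpart of that idea. Its operator is nilpotent, so the batch analysis by diagonalization does not apply.

For $l>0$ we use a form of online PCA with spectral error, a problem introduced by Karnin & Liberty (2015). The closest small-space results approximate the top eigenvector under a polylogarithmic spectral ratio (Price & Xun, 2024; Kacham & Woodruff, 2024), and Price and Xun also decompose time dyadically. Our bandit reduction combines the separated samples of Auer (2002) with the induction of Simchi-Levi & Xu (2022).

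**Organization.** Section 2 gives the model and a lower bound. Section 3 develops the regression method, and Section 4 applies it to bandits. Section 5 works through examples and Section 6 concludes. Longer proofs are in the appendices.

## 2 REVISITING THE SPECTRAL TAIL IN LINEAR BANDITS

**Notations.** We assume $T\ge4$ and write $h=\lceil\log_2T\rceil$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Singular values $\sigma_j(X)$ are in decreasing order and are zero beyond the rank. The best rank-$k$ approximation of $X$ is $X_{[k]}$. A dyadic interval is a set $\{a2^i+1,\dots,(a+1)2^i\}$. Letters $C,C_0,C_1$ denote absolute constants. Time counts real arithmetic operations and random draws, and space counts stored real numbers.

### 2.1 PROBLEM SETTING

Round $t$ offers arms $x_{t,1},\dots,x_{t,K}$ of norm at most $1$, and $\|\theta_\star\|\le1$. Playing arm $a$ yields $y_t=x_{t,a}^\top\theta_\star+z_{t,a}$. The noise is independent across rounds, with mean zero and variance at most $1$. Except in Theorem 6, all arms are fixed before play begins and are revealed one round at a time. They need not follow any distribution.

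For an integer $0\le l\le\min(d,T)$ and a matrix $X$, define

$$\Psi_l(X)=1+\min_{k\ge0}\Big\{\min(k,l)+\sigma_{k+1}^2(X)+\Big(\sum_{l<j\le k}\sigma_j^2(X)\Big)^{1/2}\Big\}.\tag{1}$$

Deleting rows cannot increase $\Psi_l(X)$. We write $\Psi_l$ for its maximum over all matrices formed by selecting one arm per round.

### 2.2 WHAT THE SPECTRUM FORCES

An *envelope* is a sequence $\Lambda_1\ge\dots\ge\Lambda_d\ge0$ with $\Lambda_1\ge1$ and $\sum_j\Lambda_j\le T$. An instance *obeys* $\Lambda$ if every selection of one arm per round has $\sigma_j^2\le\Lambda_j$ for all $j$. Set

$$k_\star=\max\{k:\Lambda_k\ge k\}.$$

This index is analogous to the statistical dimension of fixed-design regression (Yang et al., 2017). A standard argument, given in Appendix A, provides our benchmark.

**Theorem 1.** *For every envelope and every policy, with no limit on time or space, some two-armed instance obeying the envelope has $\mathbb E\,\mathrm{Regret}_T\ge\frac15\sqrt{k_\star T}$.*

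This lower bound ignores the energy beyond index $k_\star$. To match it, we need a learner that ignores that energy too.

## 3 CASCADED FILTERING FOR TAIL-FREE REGRESSION

Throughout this section, $X$ has $n\le T$ rows $x_t$ of norm at most $1$.

### 3.1 DECOMPOSABILITY

Fix $\lambda\ge1$. Given an input sequence $v\in\mathbb R^n$, online gradient descent computes

$$w_1=0,\qquad o_t=x_t^\top w_t,\qquad w_{t+1}=w_t+(v_t-o_t)x_t/\lambda .$$

Let $G_X$ be the strictly lower triangular part of $XX^\top$. Then $\lambda o=G_X(v-o)$, so $o=L_Xv$ for the strictly lower triangular matrix

$$L_X=I-\lambda(\lambda I+G_X)^{-1}.$$

The *cascade* is $F_X=L_X^h$. It is computed online by $h$ learners, each taking the previous learner's outputs as its inputs. This requires $O(dh)$ space and $O(dh)$ time per row.

The first lemma collects classical energy estimates (Cesa-Bianchi et al., 1996; Hassibi et al., 1996).

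**Lemma 1.** *We have $\|L_X\|\le1$ and $\|L_X\|_F^2\le\|X\|_F^2/\lambda$. For every $\theta$, $\|(I-L_X)X\theta\|^2\le\lambda\|\theta\|^2$.*

*Proof.* Put $e=v-o$. For every $\theta$,

$$\lambda\big(\|w_{t+1}-\theta\|^2-\|w_t-\theta\|^2\big)=2e_t(o_t-x_t^\top\theta)+\|x_t\|^2e_t^2/\lambda .$$

With $\theta=0$, summing gives $0\le2e^\top o+\|e\|^2=\|v\|^2-\|o\|^2$. With $\theta=0$ and standard Gaussian $v$, the right side has expectation at most $-\mathbb Eo_t^2+\|x_t\|^2/\lambda$. Summing gives the Frobenius bound. With $v=X\theta$, the right side is at most $-e_t^2$, which gives the last claim. ∎

The next lemma splits the learner into two parts. The leading directions contribute a part with small Frobenius norm. The tail contributes a part with small spectral norm, however much energy it holds.

**Lemma 2** (Decomposability). *If $\lambda\ge\max\{1,8h\sigma_{k+1}^2(X)\}$, then $\|L_X-L_{X_{[k]}}\|\le\frac12$.*

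*Proof.* Let $Y=X-X_{[k]}$. Since $XX^\top=X_{[k]}X_{[k]}^\top+YY^\top$, we have $G_X-G_{X_{[k]}}=G_Y$.

Every pair $s<t$ lies in the left and right halves of a unique dyadic interval. Grouping pairs by the length of this interval writes $G_Y$ as a sum of $h$ matrices. Each consists of submatrices of $YY^\top$ on disjoint rows and disjoint columns. Hence $\|G_Y\|\le h\sigma_{k+1}^2(X)$.

The resolvent identity gives

$$L_X-L_{X_{[k]}}=\lambda^{-1}(I-L_{X_{[k]}})\,G_Y\,(I-L_X).$$

The rows of $X_{[k]}$ have norm at most $1$, so Lemma 1 bounds both outer factors by $2$. ∎

**Theorem 2.** *If $\lambda\ge\max\{1,8h\sigma_{k+1}^2(X)\}$, then*

$$\|F_X\|_F^2\le1+8\|X_{[k]}\|_F^2/\lambda .\tag{2}$$

*For every $\lambda\ge1$, we have $\|F_X\|\le1$ and*

$$\|(I-F_X)X\theta_\star\|^2\le h^2\lambda .\tag{3}$$

*Proof.* Write $L=L_X=L'+E$ with $L'=L_{X_{[k]}}$. Repeatedly expanding the leftmost factor $L$ gives

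$$L^h=E^h+\sum_{i<h}E^iL'L^{h-1-i}.$$

Lemmas 1 and 2 yield $\|L^h\|_F\le2^{-h}\sqrt n+2\|L'\|_F\le\frac12+2\|X_{[k]}\|_F/\sqrt\lambda$, which implies (2). For (3), apply Lemma 1 to $I-L^h=\sum_{i<h}L^i(I-L)$. ∎

For fixed rows and labels $y=X\theta_\star+z$, the prediction error $\mathbb E\|F_Xy-X\theta_\star\|^2$ is at most the sum of the bounds (2) and (3). With the best $k$ and $\lambda$, it is $O(h^3\Psi_0(X))$.

**Remark 1** (Comparison with ridge regression). Let $\theta_\star=e_1$ and let the noise have unit variance. Present $e_1$ for $m=\lceil T^{1/3}\rceil$ rounds, followed by $e_2,e_2,e_3,e_3,\dots$. Online ridge regression with regularizer $\lambda\ge m$ has total squared bias $\Omega(m)$. With $\lambda\le m$, it has total variance $\Omega(T/m^2)$. Its error is therefore $\Omega(T^{1/3})$ for every $\lambda$, and the same holds for one gradient descent learner. The cascade has error $\tilde O(T^{1/6})$.

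### 3.2 ALGORITHM DESCRIPTIONS

**High-Level Ideas.** Two tasks remain. The first is to remove a few very large eigenvalues, which would dominate $\|X_{[k]}\|_F$. Algorithm 1 finds their directions with random probes. The second is to choose $\lambda$ without knowing the spectrum. Algorithm 2 feeds artificial noise through a copy of the cascade and raises an alarm if too much comes out.

---

**Algorithm 1: Dyadic Probing** (threshold $\beta\ge2$, capacity $N$)

Start with an empty orthonormal list $U$. Let $P$ always denote the projection onto the orthogonal complement of the current list. For each row $x_t$:

1. Output the residual $r_t=Px_t$ and the coordinates $c_t=U^\top x_t\in\mathbb R^N$, padded with zeros.
2. For each probe $i\le N$, draw $g_t^{i,0}\sim\mathcal N(0,1)$. For $0\le j<h$, set $g_t^{i,j+1}=\frac12g_t^{i,j}+r_t^\top\sum_{s<t}g_s^{i,j}r_s$.
3. In a fixed order, visit each dyadic interval $J$ ending at $t$, each $i\le N$ and each $0\le j<h$. Let $v=P\sum_{s\in J}g_s^{i,j}r_s$. If $|U|<N$ and $\|v\|^2>\beta\sum_{s\in J}(g_s^{i,j})^2$, append $v/\|v\|$ to $U$.

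---

Let $R$ and $H$ be the matrices with rows $r_t$ and $c_t$. We run the cascade on $R$ and fit what remains by ridge regression on the filtered coordinates, as in Frisch–Waugh regression.

---

**Algorithm 2: CasReg** (integer error parameter $\epsilon\ge1$, sketch size $l$)

Set $l'=\min(l,\epsilon)$, $N=2l'h$, $\lambda=8h\epsilon$ and $B=C_1h^4\epsilon$. Run Algorithm 1 with $\beta=2\epsilon^2/l'$. If $l=0$, simply take $r_t=x_t$. Write $F=F_R$. For each row $x_t$:

1. Let $\phi_t$ be row $t$ of $(I-F)H$. Let $\hat u_t$ minimize $\|u\|^2+\sum_{s<t}\big(y_s-(Fy)_s-\phi_s^\top u\big)^2$.
2. Predict $(Fy)_t+\phi_t^\top\hat u_t$, clipped to $[-1,1]$.
3. Receive $y_t$ and draw $\xi_t\sim\mathcal N(0,1)$. Update the cascades whose inputs are $y$, $\xi$ and the $N$ columns of $H$.
4. If $\sum_{s\le t}(F\xi)_s^2>B$, raise an alarm and stop.

---

Let $w^{(0)},w^{(1)},\dots,w^{(N)}$ be the last-stage weights of the cascades for $y$ and the columns of $H$. Before clipping, the prediction equals $x_t^\top\hat\theta_t$, where

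$$\hat\theta_t=U\hat u_t+P\Big(w^{(0)}-\sum_{i}\hat u_{t,i}\,w^{(i)}\Big).$$

This vector is available before $x_t$ arrives. We write $f_t(x)$ for the clipped value of $x^\top\hat\theta_t$.

### 3.3 ANALYSIS

The following theorems are proved in Appendices B and C.

**Theorem 3.** *Run Algorithm 1 with $N\le T^3$ on at most $T$ rows. The rows may be chosen adaptively, provided they depend on the probes only through the appended vectors.*

*(a) If $k\ge1$ and $\sigma_{k+1}^2(X)\le\beta/2$, then fewer than $kh$ vectors are appended.*

*(b) With probability at least $1-T^{-2}$, whenever $|U|<N$ on the arrival of row $t$, the first $t$ residuals satisfy $\|R_{\le t}\|^2\le C_0\beta h^4$.*

*(c) The space and the amortized time per row are $O(dNh^2)$.*

**Theorem 4.** *Let $C_1=8(6C_0+2)$. Run Algorithm 2 on a fixed matrix $X$ with labels $y=X\theta_\star+z$, where the noise is as in Section 2.1. Let $\tau$ be the last row processed.*

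*(a) For every $X$, $\ \mathbb E\sum_{t\le\tau}(f_t(x_t)-x_t^\top\theta_\star)^2\le Ch^4\epsilon$.*

*(b) The alarm does not depend on the labels. If $\Psi_l(X)\le\epsilon$, its probability is at most $1/4$.*

*(c) The space and the amortized time per row are $O(d(l'+1)h^3)$.*

## 4 LINEAR BANDITS THROUGH CASCADED FILTERING

Theorem 4 requires rows that are independent of the noise, whereas a bandit algorithm chooses arms using past rewards. We resolve this with $h+1$ regressors arranged in levels. Each level collects data using the predictions of the level below, so no level's rewards influence its own rows.

For $f\in\mathbb R^K$, let $\hat a$ be the first maximizer of $f$ and let $D(a)=f(\hat a)-f(a)$. The inverse gap weighting distribution $\pi=\mathrm{IGW}(f,\gamma)$ gives probability $1/(K+\gamma D(a))$ to each $a\ne\hat a$, and the remaining mass to $\hat a$. It satisfies

$$1/\pi(a)\le K+\gamma D(a)\ \text{ for all }a,\qquad\sum_a\pi(a)D(a)\le K/\gamma .\tag{4}$$

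---

**Algorithm 3: CasLinCB** (sketch size $l$)

For $s=0,\dots,h$, set $q_s=2^s/(2^{h+1}-1)$ and $\epsilon_s=1$, and start a copy of CasReg$(\epsilon_s,l)$. Level $-1$ always predicts $0$. In round $t$:

1. Draw a level $s$ with probability $q_s$.
2. Let $f$ be the predictions of level $s-1$ on the $K$ arms. Play an arm drawn from $\mathrm{IGW}(f,\gamma_s)$, where $\gamma_s=h^{-2}\sqrt{Kq_sT/\epsilon_s}$.
3. Give the played arm and its reward to level $s$ only.
4. If level $s$ raises an alarm, double $\epsilon_s$ and restart that level.

---

Our main result is proved in Appendix D.

**Theorem 5.** *For every $0\le l\le\min(d,T)$, Algorithm 3 satisfies*

$$\mathbb E\,\mathrm{Regret}_T\le Ch^2\sqrt{KT\,\Psi_l}.$$

*It uses $O(d(l+1)h^4)$ space and $O(Kd+d(l+1)h^3)$ amortized time per round. In expectation, these costs also hold with $l$ replaced by $\min(l,\Psi_l)$.*

**Corollary 1.** *Suppose the instance obeys an envelope $\Lambda$ and one of the following holds:*

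- *$T<d^2$ and $j\Lambda_j$ is nondecreasing for $j>l$;*
- *$l\ge k_\star$.*

*Then $\mathbb E\,\mathrm{Regret}_T\le Ch^{9/4}\sqrt{Kk_\star T}$. For bounded $K$, this matches Theorem 1 up to logarithmic factors.*

*Proof.* Take $k=k_\star$ in (1), and note that $\sigma_{k_\star+1}^2<k_\star+1$. In the second case, the sum in (1) is empty. In the first case, $k_\star^2\le T<d^2$, so $k_\star<d$. Thus $\Lambda_j\le(k_\star+1)^2/j$ for $l<j\le k_\star$, and $\Psi_l=O(k_\star\sqrt h)$. ∎

**Remark 2** (Worst-case analysis). Taking $k=l$ or $k=d$ in (1), for $l\ge1$ we get

$$\Psi_l(X)\le1+l+\min\Big\{\sigma_{l+1}^2,\Big(\sum_{j>l}\sigma_j^2\Big)^{1/2}\Big\}\le1+l+\min\big\{\Delta_T,\sqrt{l\Delta_T}\big\}.$$

Also $\Psi_l\le1+2\sqrt T$ for every $l$: take $k=d$ if $l<\sqrt T$, and $k=\lfloor\sqrt T\rfloor$ otherwise. No choice of sketch size gives regret above $\tilde O(\sqrt K\,T^{3/4})$.

**Adaptive arm sets.** The cascade's analysis needs oblivious arms, but Theorem 3 does not. Dropping the cascade gives the following result, proved in Appendix E.

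**Theorem 6.** *Let the arm sets depend on past actions and rewards. Let the noise have conditional mean zero and conditional variance at most $1$. For $1\le l\le\min(d,T)$, there is an algorithm with $O(dlh^3)$ space and $O(Kd+dlh^3)$ amortized time per round such that*

$$\mathbb E\,\mathrm{Regret}_T\le Ch^2\,\mathbb E\sqrt{KT\Big(1+\min_{k\le l}\{k+\sigma_{k+1}^2(X)\}\Big)},$$

*where $X$ is the matrix of played arms.*

## 5 EXAMPLES

Let $K$ be bounded and $\sqrt T<d\le T$. We consider two envelopes.

- **Power law:** $\Lambda_j\propto j^{-a}$ with fixed $0<a<1$ and total mass $T$.
- **Spikes over a floor:** $\Lambda_j=T/(2k)$ for $j\le k\le\sqrt{T/2}$, and $\Lambda_j=T/(2d)$ for $j>k$.

The table compares guarantees on streams with these spectra, omitting logarithms. The information-gain bound is $\sqrt{T\min_\lambda\{\lambda+\sum_j\ln(1+\sigma_j^2/\lambda)\}}$.

| Guarantee | Space | Power law | Spikes over a floor |
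|---|---|---|---|
| FD-based bounds, $l\le d/2$ | $dl$ | $T$ | $T$ |
| IGW with gradient descent | $d$ | $T^{3/4}$ | $T^{3/4}$ |
| Information gain | $d^2$ | $T^{3/4}$ | $T^{3/4}$ |
| Theorem 5 | $d$ and $dk$, respectively | $\sqrt T\,(T/d^{1-a})^{1/(2+2a)}$ | $\sqrt{T(k+T/d)}$ |

Both rates in the last row match Theorem 1. For instance, $d=T$ and $a=1/3$ give regret $\tilde O(T^{5/8})$ in $\tilde O(d)$ space.

For the power law, even the exact best rank-$l$ approximation has covariance error $\Lambda_{l+1}\asymp k_\star(k_\star/(l+1))^a$. When $l$ is small, this exceeds $\Psi_0=\tilde O(k_\star)$ by a power of $k_\star$. So the bound of Theorem 5 is better than one would get by replacing $\Psi_l$ with the error of any small sketch.

## 6 CONCLUSION

A heavy spectral tail does not force a linear bandit algorithm to choose between regret and efficiency. With a bounded number of oblivious arms and $T<d^2$, every spectrum decaying no faster than $1/j$ admits nearly optimal regret in nearly linear time and space. Our algorithm needs a sketch only for leading eigenvalues that stand far above the rest.

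We have not shown that $\Psi_l$ is the best possible trade-off outside the cases of Corollary 1, or that the factor $\sqrt K$ is necessary. We also do not know whether Theorem 5 extends to adaptive arm sets.

## REFERENCES

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks, 1996.
- C. Chen, L. Luo, W. Zhang, Y. Yu, Y. Lian. Efficient and robust high-dimensional linear contextual bandits. IJCAI, 2020.
- P. Dhillon, D. Foster, S. Kakade, L. Ungar. A risk comparison of ordinary least squares vs ridge regression. JMLR, 2013.
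- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- R. Frostig, C. Musco, C. Musco, A. Sidford. Principal component projection without principal component analysis. ICML, 2016.
- B. Hassibi, A. Sayed, T. Kailath. $H^\infty$ optimality of the LMS algorithm. IEEE Trans. Signal Processing, 1996.
- P. Kacham, D. Woodruff. Approximating the top eigenvector in random order streams. arXiv:2412.11963, 2024.
- Z. Karnin, E. Liberty. Online PCA with spectral bounds. COLT, 2015.
- J. Komiyama, M. Imaizumi. High-dimensional contextual bandit problem without sparsity. NeurIPS, 2023.
- I. Kuzborskij, L. Cella, N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. AISTATS, 2019.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- H. Mobahi, M. Farajtabar, P. Bartlett. Self-distillation amplifies regularization in Hilbert space. NeurIPS, 2020.
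- E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. FOCS, 2024.
- D. Simchi-Levi, Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Mathematics of Operations Research, 2022.
- M. Valko, N. Korda, R. Munos, I. Flaounas, N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
- D. Wen et al. Matrix sketching in bandits: Current pitfalls and new framework. arXiv:2410.10258, 2024.
- H. Yang, H. Xie, D. Lian. Coordinate basis linear bandits with sublinear regret over low-rank clusters. arXiv:2611.25424, 2026.
- Y. Yang, M. Pilanci, M. Wainwright. Randomized sketches for kernels: Fast and optimal nonparametric regression. Annals of Statistics, 2017.

## A PROOF OF THEOREM 1

Put $k=k_\star$ and $n=\lfloor T/k\rfloor$. Since $k^2\le\sum_j\Lambda_j\le T$, we have $n\ge k$ and $n\ge T/(2k)$. For each $j\le k$, offer the arms $\pm\sqrt{k/n}\,e_j$ for $n$ rounds. Offer zero vectors in any remaining rounds. Every arm sequence has exactly $k$ nonzero covariance eigenvalues, each equal to $k$, so the instance obeys $\Lambda$.

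Draw the first $k$ coordinates of $\theta_\star$ independently and uniformly from $\pm1/(2\sqrt k)$, set the rest to zero, and use standard Gaussian noise. In block $j$, the reward times the sign of the played arm has law $\mathcal N(\pm1/(2\sqrt n),1)$, with the sign of coordinate $j$. Other blocks reveal nothing about this sign.

From at most $n$ such samples, every test errs with probability at least $\Pr(\mathcal N(0,1)>1/2)>0.3$. Each error costs $1/\sqrt n$. The average regret is therefore at least $0.3k\sqrt n\ge\sqrt{kT}/5$. ∎

## B PROOF OF THEOREM 3

We first prove an inequality of Landau–Kolmogorov type.

**Lemma 3.** *If $M+M^\top\succeq0$ and $p\ge2$ is an integer, then $\|M\|\le11p\,\|M^p\|^{1/p}$.*

*Proof.* Take unit vectors $u,v$ and any $a>\|M^p\|^{1/p}$. Since $\|e^{-sM}\|\le1$ for $s\ge0$, the function $\varphi(s)=u^\top e^{-sM}v$ satisfies $|\varphi|\le1$ and $|\varphi^{(p)}|\le a^p$ there.

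Let $Q$ be its Taylor polynomial at $0$ of degree $p-1$, and let $S=p/(ea)$. On $[0,S]$ we have $|Q|\le1+(aS)^p/p!\le2$. Markov's inequality for polynomials states that $|Q'(0)|\le(2/S)(\deg Q)^2\max_{[0,S]}|Q|$. Hence $|u^\top Mv|=|Q'(0)|\le4epa\le11pa$. ∎

**Number of appended vectors.** Suppose $m\ge kh$ vectors are appended. Since $x_s-r_s$ lies in the span of the current list, $P\sum_{s\in J}g_sr_s=P\sum_{s\in J}g_sx_s$. So the $i$-th appended vector is a normalization of $PX^\top b_i$, for a unit vector $b_i\in\mathbb R^n$ with $\|PX^\top b_i\|^2>\beta$.

By induction, the first $i$ appended vectors span the same space as $X^\top b_1,\dots,X^\top b_i$. Let $Y=[b_1,\dots,b_m]$. Gram–Schmidt and Hadamard's inequality give

$$\beta^m<\det(Y^\top XX^\top Y)\le\det(Y^\top Y)\prod_{j\le m}\sigma_j^2(X)\le T^k(\beta/2)^{m-k}.$$

Thus $2^m<(2T/\beta)^k\le2^{kh}$, a contradiction. This proves (a).

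**Norm of the residual.** We use a leave-one-out argument, as in sample compression (Littlestone & Warmuth, 1986). Fix all randomness other than the probes, and pad short streams with zero rows.

For each $i$, consider the run with probe $i$ deleted. Let $M_{i,t}=\frac12I+G_{R_{\le t}}$ in that run. This matrix is independent of $g=(g_1^{i,0},\dots,g_t^{i,0})$.

The inner product of $g$ with a top right singular vector of $M_{i,t}^h$ has magnitude below $T^{-7}$ with probability at most $T^{-7}$. By Markov's inequality, $\|g\|>T^4$ with probability at most $T^{-7}$. There are at most $T^4$ pairs $(i,t)$. So, with probability at least $1-T^{-2}$, all pairs satisfy

$$\|M_{i,t}^h\|\,\|g\|\le T^{11}\|M_{i,t}^hg\|.\tag{5}$$

Assume this event, and suppose $|U|<N$ when row $t$ arrives. Some probe $i$ has then appended nothing. The true run so far coincides with the run without that probe. Write $R=R_{\le t}$ and $M=M_{i,t}$. The probe's sequences on the first $t$ rows are $g^{i,j}=M^jg$.

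Split $G_R$ into $h$ dyadic scales as in Lemma 2. Consider sibling intervals $J,J'$, with $J$ on the left. Their contribution to $G_Rg^{i,j}$ is $R_{J'}\sum_{s\in J}g_s^{i,j}r_s$. The rows of $R_{J'}$ are orthogonal to the list held when $J$ was tested. That test appended nothing, so the contribution has norm at most $\|R\|\sqrt\beta\,\|g_J^{i,j}\|$.

Summing squares within each scale, and then summing over scales, gives

$$\|Mg^{i,j}\|\le\big(\tfrac12+h\sqrt\beta\|R\|\big)\|g^{i,j}\|\qquad(0\le j<h).$$

With (5) and $T\le2^h$, this yields $\|M^h\|^{1/h}\le2^{11}(\frac12+h\sqrt\beta\|R\|)$. Since $\|r_s\|\le1$, we have $M+M^\top\succeq RR^\top$. Lemma 3 now gives

$$\|R\|^2\le2\|M\|\le22\cdot2^{11}h\big(\tfrac12+h\sqrt\beta\|R\|\big).$$

Solving for $\|R\|$ proves (b).

**Cost.** For each pair $(i,j)$, store the running vector sum. Also store one vector sum and one sum of squares for each dyadic scale. This is $O(Nh^2)$ vectors in total.

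Only the projections of these vectors under $P$ are ever used, so store those projections. Each new row and each appended vector then costs $O(dNh^2)$ time. The list lies in the span of the rows, so there are at most as many appended vectors as rows. This proves (c). ∎

## C PROOF OF THEOREM 4

We begin with a standard estimate for online ridge regression.

**Lemma 4.** *Let $\phi_t\in\mathbb R^N$, $m_t$ and $b_t$ be predictable, with $m_t$ and $b_t$ square integrable. Let $z_t$ be martingale differences of conditional variance at most $1$, and let $\tau\le T$ be a stopping time. Suppose $\sum_{t\le\tau}\phi_t\phi_t^\top\preceq4TI$, and $m_t=\phi_t^\top u+b_t$ for $t\le\tau$, where $u$ may be random and $\|u\|\le1$. Let $\hat u_t$ be the ridge estimate with regularizer $1$ from the pairs $(\phi_s,m_s+z_s)$, $s<t$. Then*

$$\mathbb E\sum_{t\le\tau}\min\{4,(\phi_t^\top\hat u_t-m_t)^2\}\le1+\mathbb E\sum_{t\le\tau}b_t^2+5N\ln(1+4T).$$

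*Proof.* Put $V_t=I+\sum_{s\le t}\phi_s\phi_s^\top$, $a_t=\phi_t^\top V_{t-1}^{-1}\phi_t$ and $e_t=\phi_t^\top\hat u_t-m_t$. Adding observation $t$ raises the minimum of the ridge objective by $(z_t-e_t)^2/(1+a_t)$. Comparing the final minimum with the value at $u$ gives

$$\sum_{t\le\tau}\frac{(z_t-e_t)^2}{1+a_t}\le1+\sum_{t\le\tau}(z_t+b_t)^2 .$$

The cross terms have mean zero. Therefore

$$\mathbb E\sum_{t\le\tau}\frac{e_t^2}{1+a_t}\le1+\mathbb E\sum_{t\le\tau}b_t^2+\mathbb E\sum_{t\le\tau}\frac{a_t}{1+a_t}.$$

To finish, use $\min\{4,e_t^2\}\le(e_t^2+4a_t)/(1+a_t)$ and $\sum_{t\le\tau}a_t/(1+a_t)\le\ln\det V_\tau\le N\ln(1+4T)$. ∎

For the analysis, continue Algorithm 1 and the cascades through all $n$ rows, even after an alarm. The matrices $R,H,F$ depend only on $X$ and the probes. The time $\tau$ depends only on these and $\xi$.

**Bounding the prediction error.** Condition on the probes and $\xi$. Let $u=U^\top\theta_\star$ for the final list $U$. Then $\|u\|\le1$ and $X\theta_\star=Hu+R\theta_\star$. Define $m=X\theta_\star-Fy$. We have

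$$m=(I-F)Hu+b,\qquad b=(I-F)R\theta_\star-Fz .$$

Both $m_t$ and $b_t$ are predictable, because $F$ is strictly lower triangular. The ridge targets are $m_t+z_t$, and $\|(I-F)H\|^2\le4T$. The squared error of the clipped prediction is at most $\min\{4,(\phi_t^\top\hat u_t-m_t)^2\}$.

Let $W_t$ be the squared Frobenius norm of the first $t$ rows of $F$. By Lemma 4 and (3), the conditional expected error is at most

$$1+h^2\lambda+W_\tau+5N\ln(1+4T).\tag{6}$$

It remains to average $W_\tau$ over $\xi$. Put $Q_t=\sum_{s\le t}(F\xi)_s^2$. The first $t$ rows of $F$ have singular values $\alpha_i\le1$, so

$$\Pr(Q_t\le B)\le e^{B/2}\,\mathbb Ee^{-Q_t/2}=e^{B/2}\prod_i(1+\alpha_i^2)^{-1/2}\le e^{B/2-W_t/3}.$$

If $W_{\tau-1}\ge w>0$, then $Q_t\le B$ at the first $t$ with $W_t\ge w$. Hence $\Pr(W_{\tau-1}\ge w)\le e^{B/2-w/3}$. Integrating and using $W_\tau\le W_{\tau-1}+1$ gives $\mathbb EW_\tau\le3B/2+4$. Every term of (6) thus has expectation $O(h^4\epsilon)$, which proves (a).

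**Bounding the alarm probability.** Suppose $\Psi_l(X)\le\epsilon$, and let $k$ attain the minimum in (1). Then

$$\sigma_{k+1}^2(X)\le\epsilon,\qquad\sum_{l'<j\le k}\sigma_j^2(X)\le\epsilon^2 .\tag{7}$$

The second bound is immediate if $l'=l$. If $l'=\epsilon<l$, then $\min(k,l)\le\epsilon$ forces $k\le l'$, so the sum is empty.

Suppose $l\ge1$. By (7), $\sigma_{2l'+1}^2(X)\le\max\{\epsilon,\epsilon^2/l'\}=\beta/2$. Theorem 3 shows that the list never fills, and that $\|R\|^2\le C_0\beta h^4$ with probability at least $1-T^{-2}$. Assume this event.

The matrix $X-R$ has rank at most $N$, so $\sigma_{j+N}(R)\le\sigma_j(X)$ for all $j$. Therefore $\sigma_{k+N+1}^2(R)\le\epsilon$, and

$$\|R_{[k+N]}\|_F^2\le(N+l')\|R\|^2+\epsilon^2\le(6C_0+1)h^5\epsilon^2 .$$

When $l=0$, both conclusions follow directly from (7).

Apply (2) to $R$ with rank $k+N$ and $\lambda=8h\epsilon$. This gives $\|F\|_F^2\le(6C_0+2)h^4\epsilon=B/8$. By Markov's inequality, $Q_n>B$ with conditional probability at most $1/8$. The alarm probability is at most $T^{-2}+1/8\le1/4$, which proves (b).

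**Cost.** The $N+2$ cascades cost $O((N+2)dh)$. Recursive ridge regression costs $O(N^2)=O(dl'h^2)$, and forming $\hat\theta_t$ costs $O(d(N+1))$. Together with Theorem 3(c), this proves (c). ∎

## D PROOF OF THEOREM 5

We first bound the regret of a single round.

**Lemma 5.** *Let $\mu\in[-1,1]^K$ and $\Gamma(a)=\max_b\mu(b)-\mu(a)$. Let $f_{-1}=0$, and take any $f_0,\dots,f_h\in\mathbb R^K$ and $\gamma_0,\dots,\gamma_h>0$. Put $\pi_s=\mathrm{IGW}(f_{s-1},\gamma_s)$ and $e_s=\sum_a\pi_s(a)(f_s(a)-\mu(a))^2$. Then*

$$\sum_sq_s\sum_a\pi_s(a)\Gamma(a)\le8q_0+\sum_sq_s\Big(\frac{4K}{\gamma_s}+32\gamma_se_s\Big).$$

*Proof.* Define $\rho_0=1$ and $\rho_{s+1}=\rho_s/4+2\gamma_se_s+K/(8\gamma_s)$. We show by induction that

$$|f_{s-1}(a)-\mu(a)|\le\Gamma(a)/2+\rho_s\quad\text{for all }a.\tag{8}$$

This holds for $s=0$. Assume it for $s$. Then $|\max f_{s-1}-\max\mu|\le\rho_s$. So the estimated gaps $D(a)=\max f_{s-1}-f_{s-1}(a)$ satisfy

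$$\Gamma(a)/2-2\rho_s\le D(a)\le3\Gamma(a)/2+2\rho_s .\tag{9}$$

Using (4), (9) and $\sqrt{xy}\le2x+y/8$, we get

$$|f_s(a)-\mu(a)|\le\sqrt{e_s/\pi_s(a)}\le2\gamma_se_s+\frac{K/\gamma_s+D(a)}8\le\frac{\Gamma(a)}2+\rho_{s+1}.$$

This proves (8).

By (4) and (9), $\sum_a\pi_s(a)\Gamma(a)\le2K/\gamma_s+4\rho_s$. Since $q_{s+1}=2q_s$, the recursion gives

$$\sum_sq_s\rho_s\le q_0+\frac12\sum_sq_s\rho_s+\sum_sq_s\Big(4\gamma_se_s+\frac K{4\gamma_s}\Big).$$

Rearranging and substituting proves the lemma. ∎

Apply Lemma 5 in each round, conditionally on the past. Let $s_t$ be the level drawn in round $t$, and let $f_{s,t}$ and $\gamma_{s,t}$ be the predictor and parameter of level $s$ at the start of that round. Since $q_0\le1/T$,

$$\mathbb E\,\mathrm{Regret}_T\le8+\sum_s\mathbb E\Big[\sum_t\frac{4Kq_s}{\gamma_{s,t}}+32\sum_{t:s_t=s}\gamma_{s,t}\big(f_{s,t}(x_t)-x_t^\top\theta_\star\big)^2\Big].\tag{10}$$

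**Reducing to fixed rows.** Call the run of level $s$ with parameter $\epsilon$ the *phase* $(s,\epsilon)$. Generate the following independently in advance: the levels $s_t$, one uniform variable per round for sampling the arm, the noise vectors, and the internal randomness of every phase.

Fix $(s,\epsilon)$ and condition on:

- all the levels $s_t$ and all the uniform variables;
- the noise in rounds with $s_t<s$, and the internal randomness of levels below $s$;
- the internal randomness of the earlier phases of level $s$.

The predictions of level $s-1$ in all rounds are now determined. Alarms do not depend on labels, so it is also determined whether and when phase $(s,\epsilon)$ starts.

Suppose it starts. Let $X'$ list the arms that level $s$ would play in all its remaining rounds if its parameter stayed at $\epsilon$. This matrix is determined, and $\Psi_l(X')\le\Psi_l$. The noise on its rows and the phase's own randomness are independent of everything we conditioned on.

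The phase is therefore exactly a run of Algorithm 2 on the fixed matrix $X'$. By Theorem 4, its expected squared error is $O(h^4\epsilon)$. If $\epsilon\ge\Psi_l$, it raises an alarm with probability at most $1/4$.

**Summing over phases.** Let $p_{s,\epsilon}$ be the probability that phase $(s,\epsilon)$ starts. During it, $\gamma_s=h^{-2}\sqrt{Kq_sT/\epsilon}$. Its contribution to (10) is at most

$$p_{s,\epsilon}\Big(\frac{4Kq_sT}{\gamma_s}+O(\gamma_sh^4\epsilon)\Big)=O\big(p_{s,\epsilon}\,h^2\sqrt{Kq_sT\epsilon}\big).$$

Let $\epsilon_\star<2\Psi_l$ be the smallest power of two that is at least $\Psi_l$. Then $p_{s,2^i\epsilon_\star}\le4^{-i}$ for $i\ge0$, so $\sum_\epsilon p_{s,\epsilon}\sqrt\epsilon=O(\sqrt{\Psi_l})$. Since $\sum_s\sqrt{q_s}=O(1)$, the regret bound follows.

**Cost.** The algorithm stores $h+1$ regressors. Each round evaluates one linear predictor on $K$ arms and updates one regressor, so Theorem 4(c) gives the stated costs. The largest parameter reached by a level has expectation at most $\sum_\epsilon p_{s,\epsilon}\epsilon=O(\Psi_l)$. Since $l'=\min(l,\epsilon)$, the last claim follows. ∎

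## E PROOF OF THEOREM 6

Run phases with $\epsilon=1,2,4,\dots$. In each phase, apply a fresh copy of Algorithm 1 to the played arms, with $\beta=2\epsilon$ and $N=l'h$, where $l'=\min(l,\epsilon)$. Predict by clipped ridge regression of the phase's rewards on the coordinates $c_t$. Play from $\mathrm{IGW}(f,\gamma)$, where $f$ lists these predictions and $\gamma=h^{-2}\sqrt{KT/\epsilon}$. End the phase when $|U|=N$. The costs follow from Theorem 3(c).

**Number of phases.** Let $\Psi'=1+\min_{k\le l}\{k+\sigma_{k+1}^2(X)\}$. If $\epsilon\ge\Psi'$, the rows of the phase satisfy $\sigma_{l'+1}^2\le\beta/2$. By Theorem 3(a), that phase never ends. Hence every phase that starts has $\epsilon<2\Psi'$.

**Error of a phase.** Condition on the history at the start of a phase. Its rows depend on its probes only through the appended vectors, and each row arrives while $|U|<N$. Theorem 3(b) and the trivial bound $\|R\|^2\le T$ give $\mathbb E\|R\|^2=O(h^4\epsilon)$.

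Apply Lemma 4 with $\phi_t=c_t$, $m_t=x_t^\top\theta_\star$, $b_t=r_t^\top\theta_\star$ and $u=U^\top\theta_\star$ for the final list. The expected squared prediction error of the phase is $O(h^4\epsilon)$.

**Regret.** We use the per-round estimate of Foster & Rakhlin (2020), whose proof we recall. Let $\mu$ list the mean rewards, let $a^*$ be optimal, and put $e=\sum_a\pi(a)(f(a)-\mu(a))^2$. The expected regret of the round equals

$$\sum_a\pi(a)D(a)+\sum_a\pi(a)\big(f(a)-\mu(a)\big)+\big(\mu(a^*)-f(a^*)\big)-D(a^*).$$

The first term is at most $K/\gamma$, and the second is at most $\gamma e/2+1/(2\gamma)$. By (4), the third is at most $\gamma e/4+1/(\gamma\pi(a^*))\le\gamma e/4+K/\gamma+D(a^*)$. The total is at most $3K/\gamma+\gamma e$.

Conditionally on starting, a phase thus has expected regret $O(h^2\sqrt{KT\epsilon})$. The sum of $\sqrt\epsilon$ over the phases that start is $O(\sqrt{\Psi'})$. Taking expectations completes the proof. ∎
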